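# A Sharp Discovery Exponent for Spatial Multiple Testing Calibrated on Thinned Auxiliary Statistics

Claude

*Autonomous unpublished manuscript*

## Abstract

The two-dimensional spatial multiple testing (2d-SMT) procedure of Deng, He and Zhang thresholds a primary statistic together with a neighborhood average. It estimates its false rejections by empirical Bayes from a well-separated subset of these averages. Its guarantee covers the case in which a fixed fraction of the $m$ hypotheses is rejected. We determine how far this requirement can be relaxed. We assume stationary Gaussian lattice noise with known finite-range covariance, a fixed symmetric neighborhood, means at most $\log m$ in absolute value, and correlation $\rho\in[0,1)$ between the two statistics. There is a critical exponent $\alpha(\rho)$, given by an extremal problem for subharmonic functions. If $a>\alpha(\rho)$ and the subset is suitably randomized, the procedure controls the false discovery proportion and matches its oracle whenever there are at least $m^a$ rejections. If $a<\alpha(\rho)$, no estimate built from the same data can do both uniformly over the means. The exponent has order $\rho^2$ near zero, and $1-\alpha(\rho)\sim\pi^2/\{2\log^2(1-\rho)\}$ as $\rho\to1$. For nearest neighbors and $\rho>0$, a polynomial barrier persists with sparse nonnegative means.

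## 1 Introduction

Spatial signals often occur in clusters, so the observations around a location carry information about the hypothesis at that location. Deng, He and Zhang (2022) used this fact to extend the procedure of Benjamini and Hochberg (1995). Their 2d-SMT procedure rejects when a primary statistic and an auxiliary statistic, formed from the neighbors, both pass their cutoffs. The mean of the auxiliary statistic is unknown even under the null. Following the 2dFDR method of Yi et al. (2021), they estimate the distribution of these means by the general maximum likelihood estimator (GMLE) of Kiefer and Wolfowitz (1956), which they fit on a thinned set of locations. They prove asymptotic control of the false discovery rate (FDR) when the numbers of signals and rejections are proportional to the number $m$ of hypotheses.

Existing theory suggests that far fewer rejections might suffice. The GMLE estimates the marginal density at a nearly parametric rate (Zhang, 2009). Chen, Deb and Ignatiadis (2026) established consistency under dependence, and Han and Zhang (2026) obtained nearly minimax rates for correlated observations. However, when the two statistics are correlated, the number of false rejections is not a tail probability of that marginal density. Estimating it requires removing part of the Gaussian noise.

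The closest results on such partial deconvolution are those of Kim and Sen (2026), who found polynomial minimax rates for a Gaussian-smoothed prior density in a global loss. Multiple testing needs small *relative* error for rare events, simultaneously over all cutoffs. Donoho and Liu (1991) and Polyanskiy and Wu (2019) reduce the estimation of linear functionals to a modulus of continuity, which must then be evaluated problem by problem.

This paper makes three contributions, all for stationary Gaussian noise with known finite-range covariance. First, we identify the exact exponent $\alpha(\rho)$ of the number of discoveries needed when false rejections are estimated from thinned auxiliary statistics. The GMLE attains it and no other estimator improves on it. Second, we show that $\alpha(\rho)$ is positive for every $\rho>0$, find its order, and obtain its sharp asymptotics as $\rho\to1$. Third, we give an explicit example with sparse nonnegative means in which a polynomial barrier remains. For nonnegative means, the barrier disappears once the primary statistics are also used in the estimate.

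The proofs borrow two ideas. Combining convex duality with complex analysis follows Polyanskiy and Wu (2019). Building entire functions from a subharmonic extension and Hörmander's estimate follows work on the multiplier theorem of Beurling and Malliavin (1962); see Cohen (2023).

Section 2 describes the procedures and defines the exponent. Section 3 states the results, and Section 4 discusses their limits. All proofs are in the Supplementary Material.

## 2 Method

We observe $X(s)=\mu(s)+\epsilon(s)$ on the torus $\mathcal S=(\mathbb Z/N\mathbb Z)^K$. Here $K$ is fixed, $m=N^K$, and $\epsilon$ is a centered stationary Gaussian field with unit variance. At each $s$ we test $\mu(s)\le0$ against $\mu(s)>0$. For a neighborhood $\mathcal N(s)=s+\mathcal N$ of size $\kappa$, put

$$T_1(s)=\frac1\tau\sum_{v\in\mathcal N(s)}X(v),\qquad T_2(s)=X(s),\qquad \xi(s)=E\,T_1(s),$$

where $\tau$ gives $T_1(s)$ unit variance. Let $\rho$ be the correlation of $T_1(s)$ and $T_2(s)$, and let $\nu=1-\rho^2$.

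### 2.1 Calibration of the cutoffs

A cutoff $t=(t_1,t_2)\in[-\infty,\infty]^2$ rejects at $s$ if $T_1(s)\ge t_1$ and $T_2(s)\ge t_2$. Let $R(t)$ and $V(t)$ count all rejections and false rejections.

A *calibration* is a possibly random function $\widehat V(t)\ge0$ that is nonincreasing in each coordinate. At level $q\in(0,1)$, the associated procedure chooses $\hat t$ to maximize $R(t)$ subject to $\widehat V(t)\le qR(t)$. Ties are broken arbitrarily, and nothing is rejected if no cutoff is feasible. We write $\widehat R$ for the number of rejections, FDP for the false discovery proportion, and PTD for the proportion of non-nulls rejected.

Let $(Z_1,Z_2)$ be standard bivariate normal with correlation $\rho$, and define

$$L(t,x)=P(Z_1+x\ge t_1,\ Z_2\ge t_2),\qquad \Lambda(t;G)=\int L(t,x)\,dG(x).$$

For $A\subseteq\mathcal S$, let $G_A$ be the empirical distribution of $\{\xi(s):s\in A\}$. The *oracle calibration* is $V^{\rm or}(t)=m\Lambda(t;G_{\mathcal S})$. It satisfies $V^{\rm or}(t)\ge EV(t)$. Let $R_q^{\rm or}$ be the number of rejections it makes at level $q$.

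### 2.2 Nonparametric empirical Bayes

Fix a thinned set $\widetilde{\mathcal S}\subseteq\mathcal S$. We call a calibration *auxiliary* if it depends on the data only through $\{(s,T_1(s)):s\in\widetilde{\mathcal S}\}$. The calibration of 2d-SMT is auxiliary:

$$\widehat V^{\rm EB}(t)=m\Lambda(t;\widehat G),\qquad \widehat G=\arg\max_G\sum_{s\in\widetilde{\mathcal S}}\log f_G\{T_1(s)\},$$

where $f_G$ is the density of $G*N(0,1)$. This is the version in Section 2.4 of Deng et al. (2022), without the optional estimate of the null proportion.

**Definition 1.** A sequence of calibrations is *adequate at exponent $a$* on a class of mean fields if, for every $\varepsilon\in(0,q)$ and uniformly over the class,

$$P(\widehat R\ge m^a,\ \mathrm{FDP}>q+\varepsilon)\to0,\tag{2.1}$$

$$P(R^{\rm or}_{q-\varepsilon}\ge m^a,\ \widehat R<R^{\rm or}_{q-\varepsilon})\to0.\tag{2.2}$$

Condition (2.1) asks for validity when there are many rejections. Condition (2.2) excludes calibrations that gain validity by rejecting too little.

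### 2.3 The critical exponent

For $b\in[0,1]$, let $I_b(x)$ be the minimum of $v_1^2+(v_2-\rho v_1)^2/\nu$ over $v_1\ge-x$ and $v_2\ge b$. For $\rho\in[0,1)$,

$$I_b(x)=\begin{cases}b^2,&x\ge-\rho b,\\ x^2,&x<0\text{ and }\rho x\le-b,\\ b^2+(x+\rho b)^2/\nu,&\text{otherwise.}\end{cases}$$

Define

$$w_b=(1-I_b)_+,\qquad F_b(v)=\min_x\{w_b(x)+(x-v)^2\},\qquad \Omega_b(x)=\max_v\{F_b(v)/2-(v-x)^2\}.$$

Call a function $U$ *admissible* for $b$ if it is subharmonic on $\mathbb C$ and equals $w_b$ on $\mathbb R$. Set

$$\gamma(\rho,b)=\inf_{U\text{ admissible}}\ \sup_{x,y\in\mathbb R}\ 2\{U(x+iy)-\Omega_b(x)-y^2\},\tag{2.3}$$

$$\gamma(\rho)=\sup_{0\le b\le1}\gamma(\rho,b),\qquad \alpha(\rho)=1-1/\gamma(\rho).$$

Informally, $e^{n\gamma(\rho)}$ observations are needed to estimate a value of $\Lambda$ near $e^{-n}$ with small relative error. After rescaling, $L+e^{-n}$ has size $e^{n(w_b-1)}$. The mean of a statistic, viewed as a function of $\xi$, is entire, and the variance of the statistic limits its growth off the real line. Problem (2.3) finds the least growth compatible with the profile $w_b$ on the line.

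## 3 Asymptotic Results

Distances are in the supremum norm, $d$ is a fixed integer, and $N\to\infty$.

**Assumption 1 (Noise).** The covariance function of $\epsilon$ is known, does not depend on $N$, and vanishes at distances greater than $d$.

**Assumption 2 (Neighborhood).** The set $\mathcal N$ is fixed, nonempty and symmetric, excludes the origin, and has radius at most $d$. Moreover, $\tau>0$ and $0\le\rho<1$.

**Assumption 3 (Thinning).** (a) The set $\widetilde{\mathcal S}$ is chosen without reference to $\mu$ or $\epsilon$, and its points are more than $4d$ apart. (b) The locations receive independent uniform marks, and $s\in\widetilde{\mathcal S}$ exactly when its mark is the largest within distance $4d$.

Every $\rho\in[0,1)$ occurs under these assumptions. For example, take $K=1$, $\mathcal N=\{\pm1\}$ and covariance $c(1-|j|/d)_+$ at lags $j\neq0$, with $c\in[0,1]$ and $d$ large. Assumption 3(b) is Matérn's thinning, a special case of 3(a) that gives every location the same chance of selection. Only the upper bound uses it. Let $\mathcal M_m=\{\mu:\max_s|\mu(s)|\le\log m\}$.

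**Theorem 1.** *Suppose Assumptions 1–3 hold and $\alpha(\rho)<a<1$. Then $\widehat V^{\rm EB}$ is adequate at exponent $a$ on $\mathcal M_m$. Moreover, the calibration $\widehat V^{\rm EB}+m^a$ satisfies $\limsup_m\sup_{\mu\in\mathcal M_m}\mathrm{FDR}\le q$.*

Theorem 1 needs no limiting null proportion and no limiting distribution of the means. The next result shows that its exponent is optimal.

**Theorem 2.** *Suppose Assumptions 1, 2 and 3(a) hold and $0<a<\alpha(\rho)$. Then no auxiliary calibration is adequate at exponent $a$ on $\mathcal M_m$. More precisely, there are nonempty sets $\mathcal M_m^*\subset\mathcal M_m$ of fields with at least $m^a$ non-nulls such that:*

*(i) at every level, the PTD of the oracle tends to one in probability, uniformly on $\mathcal M_m^*$;*

*(ii) for every auxiliary calibration and every $\varepsilon>0$,*

$$\inf_{\mu\in\mathcal M_m^*}E_\mu(\mathrm{PTD})\le2\sup_{\mu\in\mathcal M_m}P_\mu(\widehat R\ge m^a,\ \mathrm{FDP}\ge1-\varepsilon)+o(1).$$

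Below the critical exponent, a calibration must therefore fail in one of two ways. Either it finds almost nothing on a field where the oracle finds almost everything, or it risks reporting $m^a$ or more discoveries that are almost all false.

**Theorem 3.** *(i) $\gamma(\rho)\ge1+\rho^2/27$ for all $\rho\in[0,1)$, and $\gamma(\rho)\le1+10\rho^2$ when $\rho^2\le1/2$.*

*(ii) As $\rho\to1$,*

$$1-\alpha(\rho)\sim\frac{\pi^2}{2\log^2(1-\rho)}.$$

*(iii) On $[0,1)$, $\alpha(\rho)/\{1-\alpha(\rho)\}$ lies between two positive absolute constants times $\operatorname{artanh}^2\rho$.*

For uncorrelated statistics, any positive power of $m$ is thus enough. Every positive correlation imposes a polynomial requirement. As $\rho\to1$, the exponent approaches that of the dense regime studied by Deng et al. (2022).

The fields in Theorem 2 have negative means, which the composite null permits. A polynomial barrier also exists without them. Let $\mathcal M_m^+$ consist of the nonnegative fields in $\mathcal M_m$ with at most $\sqrt m$ non-nulls. For comparison, put $W(s)=T_1(s)-\rho T_2(s)$, let $Z$ be an independent standard normal variable, and define

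$$\widehat V^{\rm res}(t)=\sum_{s\in\mathcal S}P\{W(s)+\rho Z\ge t_1,\ Z\ge t_2\mid W(s)\}.$$

This calibration uses the primary statistics. It applies the conditioning idea of Fithian and Lei (2022) and Roy, Chen and Zhang (2022).

**Theorem 4.** *Suppose Assumptions 1, 2 and 3(a) hold, $\mathcal N=\{\pm e_1,\dots,\pm e_K\}$ and $\rho>0$. There is $a>0$ such that no auxiliary calibration is adequate at exponent $a$ on $\mathcal M_m^+$. In contrast, $\widehat V^{\rm res}$ is adequate on $\mathcal M_m^+$ at every positive exponent.*

## 4 Discussion

In the setting studied here, replacing the GMLE by another estimator cannot lower the exponent of the number of discoveries that 2d-SMT needs. The obstruction comes from the data supplied to the estimator. Theorem 4 suggests using the residuals $W(s)$ when signals are sparse and nonnegative.

Several questions remain. We have no closed form for $\alpha(\rho)$ and do not treat $a=\alpha(\rho)$. The lower bounds show that the GMLE violates (2.1) or (2.2), but do not say which. They rely on thinning, since the complete field of auxiliary statistics can determine $X$. The exponent in Theorem 4 is not claimed to be optimal, and estimated or nonstationary covariances are not covered. Finally, $\alpha(\rho)$ is small under weak correlation, and we have not measured the effect at moderate $m$.

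# Supplementary Material

Section S.1 states three lemmas and derives Theorems 1 and 2. Section S.2 proves the lemmas. Sections S.3 and S.4 prove Theorems 3 and 4.

## S.1 Proofs of Theorems 1 and 2

### S.1.1 Notation and main lemmas

Throughout, $n\to\infty$ is a real parameter, $r=\sqrt{2n}$, and $\phi_n(x)=\sqrt{n/\pi}\,e^{-nx^2}$. We write $\bar\Phi$ for the standard normal tail, $x_-=\max(-x,0)$, and $d_H^2(f,g)=\frac12\int(\sqrt f-\sqrt g)^2$. Inequalities between cutoffs are coordinatewise. We usually drop the subscript $b$.

The formula for $I$ shows that it is continuously differentiable, with

$$0\le I''\le2/\nu\ \text{ a.e.},\qquad -2x_-\le I'\le0,\qquad x_-^2\le I\le b^2+x_-^2.$$

Thus $w$ is nondecreasing and 2-Lipschitz, and $w+x^2/\nu$ is convex. It vanishes on $(-\infty,-1]$ and equals $1-b^2$ on $[-\rho b,\infty)$. Also $0\le F\le1-b^2$, $0\le\Omega\le(1-b^2)/2$, and $\Omega$ is Lipschitz.

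Since $\rho\ge0$, Slepian's inequality gives

$$P(Z_1\ge u,\ Z_2\ge v)\ge\bar\Phi(u)\bar\Phi(v).\tag{S.1}$$

Let $t=(t_1,rb_n)$ with $t_1$ finite and $\max(b_n,0)\to b\in[0,1]$. Put $\ell_n(x)=e^nL(t,t_1+rx)$. Then

$$1+\ell_n(x)=\exp\{nw(x)+o(n)\}\quad\text{uniformly in }x\in\mathbb R.\tag{S.2}$$

Indeed, $n^{-1}\log L(t,t_1+rx)\to-I(x)$ is the usual Gaussian estimate for a quadrant; when $b_n\le0$ it follows from (S.1). It also holds at $x=\pm\infty$. Monotonicity in $x$ and continuity of $w$ make the convergence in (S.2) uniform.

**Lemma S.1.** *Let $Y(t)=\sum_sY_s(t)$, where each $Y_s$ is a nonincreasing $[0,1]$-valued random function. Suppose that summands at mutual distances greater than $8d$ are independent. Suppose also that $EY_s(t)=c_sP(Z_1+x_s\ge t_1,\ Z_2+x_s'\ge t_2)$, with $c_s\in[0,1]$ and $|x_s|,|x'_s|\le C\log m$. For each $\varepsilon>0$, with probability tending to one uniformly over such arrays,*

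$$|Y(t)-EY(t)|\le\varepsilon EY(t)+\log^2m\quad\text{for all }t.$$

**Lemma S.2.** *Let $\gamma'>\gamma(\rho)$. Uniformly over $t$ and over distributions $G,G'$ with $d_H^2(f_G,f_{G'})\le e^{-\gamma'n}$,*

$$|\Lambda(t;G)-\Lambda(t;G')|=o(1)\{\Lambda(t;G)+\Lambda(t;G')+e^{-n}\}.$$

**Lemma S.3.** *Let $0<\gamma'<\gamma(\rho,b)$. There are constants $\delta,B>0$ and, for all large $n$, distributions $G_0,G_1$ on $[-B,B]$ such that*

$$d_H^2(G_0*\phi_n,G_1*\phi_n)\le e^{-\gamma'n},\qquad\int e^{nw}dG_0\le2,\qquad\int e^{nw}dG_1\ge e^{\delta n}.$$

### S.1.2 Proof of Theorem 1

Put $n=(1-a)\log m$, so that $me^{-n}=m^a$. Choose $\gamma'$ with $\gamma(\rho)<\gamma'<1/(1-a)$. All error terms below are uniform in $t$ and $\mu$.

Each location belongs to $\widetilde{\mathcal S}$ with probability $(8d+1)^{-K}$. Apply Lemma S.1 to $Y_s(t)=\mathbf 1\{s\in\widetilde{\mathcal S}\}L\{t,\xi(s)\}$. The cutoff $(-\infty,-\infty)$ controls $|\widetilde{\mathcal S}|$, and we obtain

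$$m\Lambda(t;G_{\widetilde{\mathcal S}})=V^{\rm or}(t)+o_P(1)\{V^{\rm or}(t)+m^a\}.$$

We use the following consequence of Theorem 1 of Zhang (2009). Suppose $\tilde m$ independent unit-variance normal variables have means of size $O(\log\tilde m)$, with empirical distribution $G$. Then, for every $c>0$, the GMLE satisfies $P\{d_H^2(f_{\widehat G},f_G)>\tilde m^{-1+c}\}\to0$, uniformly in the means.

This result applies conditionally on $\widetilde{\mathcal S}$. Since $\gamma'(1-a)<1$, Lemma S.2 gives

$$\widehat V^{\rm EB}(t)=V^{\rm or}(t)+o_P(1)\{V^{\rm or}(t)+m^a\}.\tag{S.3}$$

Applying Lemma S.1 to $V$, and using $EV\le V^{\rm or}$, we get

$$V(t)\le\widehat V^{\rm EB}(t)+o_P(1)\{\widehat V^{\rm EB}(t)+m^a\}.$$

At $t=\hat t$ this proves (2.1). For the calibration $\widehat V^{\rm EB}+m^a$ it gives $\mathrm{FDP}\le q+o_P(1)$, and hence the FDR bound.

If $R^{\rm or}_{q-\varepsilon}\ge m^a$, then (S.3) makes the oracle's cutoff feasible for $\widehat V^{\rm EB}$ at level $q$, outside an event of vanishing probability. This proves (2.2). ∎

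### S.1.3 Proof of Theorem 2

Put $n=(1-a)\log m$, and choose $b$ and $\gamma'$ with $1/(1-a)<\gamma'<\gamma(\rho,b)$. The function $w_0$ does not depend on $\rho$, so Theorem 3(i) gives $\gamma(\rho,0)\le\gamma(0)=1$. Hence $b>0$.

Take $\delta,B,G_0,G_1$ from Lemma S.3. Necessarily $\delta\le\max w=1-b^2$. Set

$$k=\lceil m^ae^{\delta n/4}\rceil,\qquad k'=m^ae^{\delta n/2},\qquad\omega=n^{1/4},\qquad t^\circ=t^*-(2\omega,2\omega),\tag{S.4}$$

where $t^*=(-Br,br)$.

**Step 1. Two priors on the mean field.** Choose $M\asymp m$ *centers* at mutual distances greater than $4d$. The *cell* of a center $s$ is $\{s\}\cup\mathcal N(s)$. To give $s$ the values $(\xi,\mu)$ means to set $\mu(s)=\mu$ and $\mu(v)=\tau\xi/\kappa$ for $v\in\mathcal N(s)$. Then $\xi(s)=\xi$.

Give $k$ fixed *signal centers* the values $t^*-(\omega,\omega)$. Give each other center the values $(r(x-B),0)$, with $x$ drawn independently from $G_j$. Outside the cells put $\mu=-\log m$. Write $P_j$ for the resulting joint law, $j=0,1$. For large $m$, these fields lie in $\mathcal M_m$ and have exactly $k$ non-nulls.

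The neighborhood of a non-center $s'$ meets at most one cell, say that of $s$. It is not contained in that cell: if $v\in\mathcal N$ maximizes $\langle v,s'-s\rangle$, the maximum is nonnegative by symmetry, so $s'+v$ lies outside the cell. Therefore $\xi(s')\le(r-\log m)/\tau$. It follows that the non-centers together contribute $o(1)$ to $V^{\rm or}(t)$ whenever $t_1\ge-2Br$.

**Step 2. The thinned samples are indistinguishable.** Condition on $\widetilde{\mathcal S}$. The noises of the retained auxiliary statistics are independent. Each retained statistic involves at most one of the draws $x$, and each draw enters at most one retained statistic.

A statistic that involves $x$ has the form $crx+c'+Z$, with known $c\in[0,1]$ and $c'$. It can be simulated from $rx+Z$ by scaling, shifting and adding independent noise. By data processing and subadditivity, the squared Hellinger distance between the two sample laws is at most $me^{-\gamma'n}\to0$. For any auxiliary calibration, the event $\mathcal E=\{\widehat V(t^*)\le k'\}$ therefore satisfies

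$$P_0(\mathcal E)-P_1(\mathcal E)\to0.\tag{S.5}$$

**Step 3. The oracle succeeds under $P_0$.** By (S.2) and Lemma S.3,

$$E_0V^{\rm or}(t^\circ)\le m^ae^{o(n)}+k\bar\Phi(br-2\omega)+o(1)=o(k).$$

By Markov's inequality, $V^{\rm or}(t^\circ)=o(k)$ uniformly on a set $\mathcal M_m^*$ of these fields with $P_0(\mathcal M_m^*)\to1$.

Fix a field in $\mathcal M_m^*$, and consider the segment from $t^\circ$ to $(-2Br,t_2^\circ)$. On this segment $EV=V^{\rm or}-o(k)$, and $k-o_P(k)$ signals are rejected. At its far end, (S.1) gives

$$V^{\rm or}\ge(M-k)\bar\Phi(t_2^\circ)/2\ge m^ae^{n(1-b^2)-o(n)}\gg k.$$

For any $q'\in(0,q)$, continuity gives a point of the segment where $V^{\rm or}=q'k/(1-q')$. By Lemma S.1, $R=\{1+o_P(1)\}k/(1-q')$ at that point, so it is feasible at level $q$ with probability tending to one. Letting $q'\uparrow q$ gives $R_q^{\rm or}\ge\{1-o_P(1)\}k/(1-q)$. The oracle's FDP is at most $q+o_P(1)$, again by Lemma S.1. This proves (i).

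**Step 4. An auxiliary calibration fails.** Let $\beta_m$ be the supremum in (ii). There are only $k=o(k')$ non-nulls, so $P_j(\widehat R\ge k')\le\beta_m$ for $j=0,1$ and large $m$.

Under $P_1$, the number of null centers rejected at $t^*$ is binomial with mean at least $m^ae^{\delta n-o(n)}$. Hence $qR(t^*)\ge k'$ with probability tending to one. If $\mathcal E$ also occurs, $t^*$ is feasible and $\widehat R\ge k'$. With (S.5), this gives $P_0(\mathcal E)\le\beta_m+o(1)$.

Outside $\mathcal E$, feasibility of a cutoff $\hat t\le t^*$ forces $\widehat R\ge k'$. If instead $\hat t\not\le t^*$, every rejected signal has $T_1\ge t_1^*$ or $T_2\ge t_2^*$. The expected number of such signals is at most $2k\bar\Phi(\omega)=o(k)$. Thus $E_0(\mathrm{PTD})\le2\beta_m+o(1)$, which proves (ii).

Finally, suppose the calibration is adequate. Then (2.1) gives $\beta_m\to0$ for small $\varepsilon$. On $\mathcal M_m^*$, (i) and (2.2) give $\widehat R\ge k/2$ with probability tending to one. By (2.1), $\mathrm{PTD}\ge(1-q)/2-o_P(1)$ there, contradicting (ii). ∎

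## S.2 Proofs of Lemmas S.1–S.3

### S.2.1 Some preliminary facts

Let $\mathcal Pw$ be the Poisson extension of $w$ to both half-planes. Then

$$\mathcal Pw(x+iy)=w(x)-|y|D(x,|y|),\qquad D(x,y)=\frac1\pi\int_0^\infty\frac{2w(x)-w(x+u)-w(x-u)}{u^2+y^2}\,du.$$

The numerator is at most $\min(2u^2/\nu,2u,1)$. Splitting the integral at $\nu$ and $1$ gives

$$D\le c_\rho:=\{2\log(1/\nu)+3\}/\pi.$$

By Fatou's lemma, $D$ is upper semicontinuous on $\{y\ge0\}$. If $b<1$, then $w$ has one convex corner $x_*$, where $I(x_*)=1$ and $D(x_*,0)=-\infty$. Near every other $x$, $w'$ is Lipschitz, so $D$ is finite and continuous at $(x,0)$. If $b=1$, then $w=0$ and there is no corner.

We use two consequences of the sub-mean-value characterization of subharmonicity.

**(A)** *If $U$ is admissible, $x\ne x_*$, and $U(x'+iy)\le w(x')+\{c+o(1)\}|y|$ as $x'+iy\to x$, then $c\ge0$.* The mean of $U$ on the circle of radius $u$ about $x$ is at most $w(x)+2cu/\pi+o(u)$, and it must be at least $w(x)$.

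**(B)** *If $p$ is convex and $p(y)=(c_\rho+1)|y|$ near zero, then $\mathcal Pw+p(y)$ is admissible.* This function is continuous, and it is subharmonic off the real axis. Its mean on a small circle of radius $u$ about a real point $x$ is at least $w(x)-u^2/\nu+2u/\pi\ge w(x)$.

### S.2.2 Proof of Lemma S.1

Partition $\mathcal S$ into a bounded number of classes whose points are more than $8d$ apart. For fixed $t$, Bernstein's inequality in each class shows that

$$|Y(t)-EY(t)|\le\varepsilon EY(t)+\tfrac12\log^2m$$

fails with probability at most $Ce^{-c\log^2m}$. Take a union bound over the cutoffs with coordinates in $\{\pm\infty\}\cup\{j/m:|j|\le m^2\}$. Every $t$ lies between two of these cutoffs at which $EY$ differs by at most one. Monotonicity completes the proof. ∎

### S.2.3 Proof of Lemma S.2

It suffices to prove the claim along a subsequence of an arbitrary sequence of triples $(t,G,G')$. If $t_1$ is infinite, $\Lambda$ does not depend on $G$. If $t_2\ge r$, then $L=o(e^{-n})$. We may therefore assume the setting of (S.2).

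We will construct real functions $g_n$ such that, for some $\gamma_2<\gamma'$ and $c>0$,

$$|g_n|\le e^{n(\gamma_2+F)/2+o(n)},\qquad|g_n*\phi_n-\ell_n|\le e^{n(w-c)}\quad\text{on }\mathbb R.\tag{S.6}$$

**Step 1. A regular subharmonic weight.** Evaluating (2.3) at the origin gives $\gamma(\rho,b)\ge1-b^2$. Choose $\gamma(\rho,b)<\gamma_1<\gamma_2<\gamma'$ and an admissible $U\le\gamma_1/2+\Omega(x)+y^2$. Replacing $U$ by $\max\{U(z),U(\bar z),0\}$, we may assume that it is symmetric and nonnegative.

In each strip $0<\pm y<y_0$, replace $U$ by the Poisson integral of its boundary values. This increases $U$, leaves it unchanged outside the open strips, and preserves upper semicontinuity. The new function is therefore still admissible. Since $\Omega$ is bounded and Lipschitz, the upper bound on $U$ increases by an amount that tends to zero with $y_0$. Fix $y_0$ so small that this amount is less than $(\gamma_2-\gamma_1)/4$.

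The function $H=U-\mathcal Pw$ is bounded and harmonic in the upper strip and vanishes on the real axis. Thus $|H|\le Cy$, and by reflection $H/y$ extends continuously to $y=0$. Hence $(U-w)/y=H/y-D$ extends to a lower semicontinuous function. Its boundary value is nonnegative at $x\ne x_*$ by (A), and is $+\infty$ at $x_*$. By compactness, for each $\varepsilon\in(0,1)$ there is $\eta\in(0,\varepsilon\nu/4]$ such that

$$U(x+iy)\ge w(x)-\varepsilon|y|/2\qquad(|x|\le3,\ |y|\le\eta).$$

Define

$$\Psi=(1-\varepsilon)U+\varepsilon\{\mathcal Pw+(c_\rho+1)|y|\}+\varepsilon y^2/4.$$

By (B), $\Psi$ is subharmonic with $\Delta\Psi\ge\varepsilon/2$. It is nonnegative, and $\Psi(x+iy)\to w(x)$ uniformly as $y\to0$. For a sufficiently small fixed $\varepsilon$,

$$\Psi\le\gamma_2/2+\Omega(x)+(1-\varepsilon/4)y^2\quad\text{on }\mathbb C,\tag{S.7}$$

$$\Psi\ge w(x)+y^2/\nu+\varepsilon|y|/4\quad\text{for }|x|\le3,\ |y|\le\eta.\tag{S.8}$$

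For (S.7) we used $(c_\rho+1)|y|\le\{(c_\rho+1)^2+y^2\}/2$.

**Step 2. Removing the limit at infinity.** Let $g_n^0=\ell_n(\infty)\mathbf 1_{[1,\infty)}$. Since $F=1-b^2$ on $[1,\infty)$ and $\gamma_2\ge1-b^2$, this function satisfies the first bound in (S.6). Put $\ell_n^\circ=\ell_n-g_n^0*\phi_n$.

Consider $\ell_n$, $g_n^0*\phi_n$, and the two functions obtained by subtracting them from $\ell_n(\infty)$. Each is the convolution of a bounded nonnegative function with a normal density of variance at least $\nu/(2n)$. For $\ell_n$, this follows by writing $Z_1=\rho Z_2+\sqrt\nu Z$. Each such function $f$ is entire and satisfies $|f(x+iy)|\le f(x)e^{ny^2/\nu}$. By (S.2) and Gaussian tail bounds,

$$|\ell_n^\circ(x+iy)|\le\begin{cases}\exp[n\{w(x)+y^2/\nu\}+o(n)],&x\in\mathbb R,\\2\exp[n\{1-(|x|-1)^2+y^2/\nu\}],&|x|\ge1.\end{cases}\tag{S.9}$$

**Step 3. An entire approximation.** We use Hörmander's estimate in the following form. If $\varphi$ is subharmonic on $\mathbb C$ and $\Delta\varphi\ge c_0>0$, then $\bar\partial u=f$ has a solution with

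$$\int|u|^2e^{-\varphi}\le8c_0^{-1}\int|f|^2e^{-\varphi}$$

whenever the right side is finite. This is Lemma 4.4.1 of Hörmander (1990), extended to nonsmooth weights by the regularization in the proof of Theorem 4.4.2 there.

Let $\chi(y)$ be smooth, equal to one for $|y|\le\eta/2$ and to zero for $|y|\ge\eta$. Solve $\bar\partial u_n=\ell_n^\circ\,\bar\partial\chi$ with $\varphi=2n\Psi$. The right side is supported in $\eta/2\le|y|\le\eta$. We bound it by (S.8) and the first line of (S.9) for $|x|\le3$, and by $\Psi\ge0$ and the second line for $|x|>3$. This gives

$$\int|u_n|^2e^{-2n\Psi}\le e^{-4cn}$$

for some $c>0$ and all large $n$. The function $h_n=\chi\ell_n^\circ-u_n$ is entire, and the same bounds give $\int|h_n|^2e^{-2n\Psi}\le e^{o(n)}$.

Apply the mean-value inequality on discs of radius $1/n$ to $h_n$, and also to $u_n$, which is holomorphic on $|y|<\eta/2$. We obtain

$$|h_n(x+iy)|\le\exp[n\{\gamma_2/2+\Omega(x)+(1-\varepsilon/4)y^2\}+o(n)],\qquad|h_n(x)-\ell_n^\circ(x)|\le e^{n\{w(x)-c\}}.\tag{S.10}$$

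**Step 4. Deconvolution.** Define the classical inverse Weierstrass transform

$$g_n^1(v)=\sqrt{n/\pi}\int h_n(x+iy)\,e^{n(x+iy-v)^2}dy.$$

By (S.10) and Cauchy's theorem, the integral converges and does not depend on $x$. Taking $x=v$ shows that $g_n^1*\phi_n(v)=E\,h_n(v+Y_1+iY_2)$, where $Y_1,Y_2$ are independent with density $\phi_n$. The expectation converges absolutely. It equals $h_n(v)$ because the law of $Y_1+iY_2$ is rotation invariant.

Now let $x'$ attain the minimum defining $F(v)$, and take $x=(v+x')/2$. For every $v'$ we have $F(v')\le F(v)+(v'-x')^2-(v-x')^2$. Expanding gives

$$F(v')/2-(v'-x)^2\le F(v)/2-(v-x)^2-(v'-v)^2/2.$$

Thus $\Omega(x)+(x-v)^2\le F(v)/2$. With this choice of $x$, (S.10) gives $|g_n^1(v)|\le e^{n\{\gamma_2+F(v)\}/2+o(n)}$. Therefore $g_n=g_n^0+\operatorname{Re}g_n^1$ satisfies (S.6).

**Step 5. Conclusion.** Use $F(v)\le w(x)+(v-x)^2$ for $|v-x|\le1$, and $F\le1$ otherwise. Together with (S.2), this yields $g_n^2*\phi_n\le e^{n\gamma_2+o(n)}(1+\ell_n)$.

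Rescale $G$ and $G'$ by $x\mapsto(x-t_1)/r$. Put $f=G*\phi_n$, $f'=G'*\phi_n$ and $Q=\int(1+\ell_n)\,d(G+G')\ge2$. By (S.6), (S.2) and the Cauchy–Schwarz inequality,

$$\Big|\int\ell_n\,d(G-G')\Big|\le o(Q)+2d_H(f,f')\Big\{\int g_n^2(f+f')\Big\}^{1/2}\le o(Q)+e^{-n(\gamma'-\gamma_2)/2+o(n)}\sqrt Q.$$

The right side is $o(Q)$. Multiplying by $e^{-n}$ proves the lemma. ∎

### S.2.4 Proof of Lemma S.3

Choose $\gamma_1\in(\gamma',\gamma(\rho,b))$. Let $\mathcal C_n$ be the convex set of functions $g*\phi_n$ with $g$ real and $\int g^2e^{-nF}\le e^{n\gamma_1}$. Every $h\in\mathcal C_n$ is entire. By the Cauchy–Schwarz inequality,

$$|h(x+iy)|\le e^{n(y^2+\gamma_1/2)}\Big\{\int e^{nF(v)}\phi_n^2(v-x)\,dv\Big\}^{1/2}\le e^{n\{\gamma_1/2+\Omega(x)+y^2\}+o(n)}.\tag{S.11}$$

**Step 1. No approximation exists.** We claim that there are $\delta,A>0$ such that, for all large $n$, no $h\in\mathcal C_n$ satisfies

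$$e^{n(w-\delta)}<h<e^{n(w+\delta)}\quad\text{on }[-A,A].\tag{S.12}$$

Otherwise such functions $h_j$ exist for some $n_j\to\infty$, $\delta_j\to0$ and $A_j\to\infty$. The functions $U_j=n_j^{-1}\log|h_j|$ are subharmonic and locally uniformly bounded above. The upper semicontinuous regularization $U$ of $\limsup U_j$ is then subharmonic (Ransford, 1995, Theorem 3.4.3). By (S.11), $U\le\gamma_1/2+\Omega(x)+y^2$. By (S.12), $U\ge w$ on $\mathbb R$.

There is a constant $C>0$ with $U_j\le C$ on $|y|\le1$. The maximum principle in the two strips $0<\pm y<1$ gives

$$U_j\le\mathcal Pw+\delta_j+C\,\mathcal P\mathbf 1_{\{|x|>A_j\}}+C|y|.$$

Hence $U\le\mathcal Pw+C|y|$ near the real axis, and so $U=w$ on $\mathbb R$. Thus $U$ is admissible, which contradicts $\gamma_1<\gamma(\rho,b)$.

**Step 2. Separation.** Condition (S.12) defines an open convex subset of $C[-A,A]$. By the Hahn–Banach theorem, a nonzero signed measure $\sigma=\sigma_+-\sigma_-$ on $[-A,A]$ separates it from $\mathcal C_n$. Computing the supremum of $\int h\,d\sigma$ over $\mathcal C_n$ and its infimum over (S.12) gives

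$$e^{n\gamma_1/2}\Big\{\int(\sigma*\phi_n)^2e^{nF}\Big\}^{1/2}\le e^{-\delta n}\int e^{nw}d\sigma_+-e^{\delta n}\int e^{nw}d\sigma_-.$$

In particular $\sigma_+\ne0$. Normalize so that $\int e^{nw}d\sigma_+=e^{\delta n}$. Then

$$\int e^{nw}d\sigma_-\le e^{-\delta n},\qquad\int(\sigma*\phi_n)^2e^{nF}\le e^{-n\gamma_1}.\tag{S.13}$$

Let $A'=A+\sqrt{\delta+\gamma_1}$. Since $|\sigma|(\mathbb R)\le2e^{\delta n}$, we have $\int_{|v|>A'}|\sigma*\phi_n|\le4e^{-n\gamma_1}$. Combining this with (S.13) gives $\sigma(\mathbb R)=\int\sigma*\phi_n=O(e^{-n\gamma_1/2})$. The masses of $\sigma_-$ and $\sigma_+$ therefore both tend to zero.

**Step 3. The two distributions.** Let $B=A'+2$, and let $\lambda$ have density $(4B)^{-1}e^{-nw}$ on $[-B,B]$. Its mass is at most $1/2$. The minimizer defining $F(v)$ lies within distance one of $v$, and $w$ is Lipschitz. Hence $\lambda*\phi_n\ge e^{-nF-o(n)}$ on $[-A',A']$.

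Complete $\sigma_-+\lambda$ and $\sigma_++\lambda$ to distributions $G_0$ and $G_1$ by adding masses $p_0$ and $p_1$ at $-1$. For large $n$, $p_0,p_1\ge1/4$, and $p_0-p_1=\sigma(\mathbb R)$. The two integral conditions hold because $w(-1)=0$.

The functional $\int(\sqrt f-\sqrt g)^2$ is subadditive in the pair $(f,g)$. Therefore

$$2d_H^2(G_0*\phi_n,G_1*\phi_n)\le(\sqrt{p_0}-\sqrt{p_1})^2+\int_{|v|\le A'}\frac{(\sigma*\phi_n)^2}{\lambda*\phi_n}+\int_{|v|>A'}|\sigma*\phi_n|\le e^{-n\gamma_1+o(n)}.$$

Since $\gamma_1>\gamma'$, the lemma follows. ∎

## S.3 Proof of Theorem 3

For $Y>0$, let $p_Y(y)=y^2+Y^2-(Y-|y|)_+^2$. This function is convex, equals $2Y|y|$ for $|y|\le Y$, and is at most $y^2+Y^2$.

**Lower bound in (i).** Let $0\le b\le\rho/3$ and $x_1=\sqrt{1-b^2}$. Then $w(-1/3)=8/9$ and $F(v-1)\le\min(v^2,x_1^2)$. The function $\min(v^2,x_1^2)/2-(v-2/3)^2$ is largest at $v=x_1$, so $\Omega(-1/3)\le x_1^2/2-(x_1-2/3)^2$. Evaluating (2.3) at the real point $-1/3$ shows that $\gamma(\rho,b)$ is at least

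$$\tfrac{16}9-x_1^2+2(x_1-\tfrac23)^2=1+(1-x_1)(\tfrac53-x_1)\ge1+b^2/3.\tag{S.14}$$

Take $b=\rho/3$.

**Upper bound in (i).** Let $\rho^2\le1/2$. The functions

$$U_1=w(x)+y^2/\nu,\qquad U_2=(1-2\rho^2)U_1+(\rho^2/\nu)\,p_{2\sqrt\nu}(y)$$

are subharmonic. On $|y|=\sqrt\nu$ we have $U_2-U_1=2\rho^2(1-w)\ge0$. On the real axis, $U_2\le U_1=w$. Hence the function $U$ that equals $\max(U_1,U_2)$ for $|y|<\sqrt\nu$ and $U_2$ elsewhere is admissible. It satisfies $U-y^2\le w+4\rho^2$.

It remains to show that $w-\Omega\le1/2+\rho^2$. This is clear where $w=0$. Since $I\le b^2+x_-^2$, we have $F(v)\ge1-b^2$ for $v\ge0$, and so $\Omega(x)\ge(1-b^2)/2-x_-^2$. Where $w(x)>0$, the minimizer defining $I(x)$ has $|v_1|<1$, which gives $I(x)\ge x_-^2+(b-\rho)_+^2$. Consequently

$$w-\Omega\le\tfrac12+\tfrac12b^2-(b-\rho)_+^2\le\tfrac12+\rho^2.$$

Thus $\gamma(\rho,b)\le1+10\rho^2$ for every $b$.

**Part (ii).** By (B), $\mathcal Pw+p_Y$ is admissible for $Y=(c_\rho+1)/2$. Since $\mathcal Pw\le1$ and $\Omega\ge0$,

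$$\gamma(\rho)\le2+(c_\rho+1)^2/2.\tag{S.15}$$

For the reverse bound, fix $b\in(0,1)$ and $\gamma_1>\gamma(\rho,b)$, and put $\Gamma=(\gamma_1+1)/2$. Some admissible $U$ satisfies $U\le\Gamma+y^2$. The maximum principle in the strips $0<\pm y<\sqrt\Gamma$ gives $U\le\mathcal Pw+2\sqrt\Gamma\,|y|$ there. By (A), $D(-\rho b,0)\le2\sqrt\Gamma$.

At $x=-\rho b$, the numerator in the definition of $D$ equals $w(x)-w(x-u)\ge0$. For $u\le1-b$, it is at least $(\rho b+u)^2-b^2\ge2\rho bu-\nu$. For $\nu<1-b$, integrating over $[\nu,1-b]$ gives

$$\sqrt{2(\gamma_1+1)}\ge D(-\rho b,0)\ge\frac1\pi\Big(2\rho b\log\frac{1-b}\nu-1\Big).$$

Let $\gamma_1\downarrow\gamma(\rho,b)$, then $\rho\to1$, and finally $b\to1$. Together with (S.15), this gives $\gamma(\rho)\sim2\pi^{-2}\log^2\nu$, which is equivalent to (ii).

**Part (iii).** We have $\alpha/(1-\alpha)=\gamma-1$. Use (i) near zero and (ii) near one. On the remaining compact interval, use (S.15) and the lower bound in (i). ∎

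## S.4 Proof of Theorem 4

For $\mu\ge0$, the mean of $\widehat V^{\rm res}(t)$ is $\sum_sL\{t,\xi(s)-\rho\mu(s)\}$. This lies between $EV(t)$ and $V^{\rm or}(t)$. Applying Lemma S.1 to $\widehat V^{\rm res}$ and $V$ gives (2.1) and (2.2) for every $a>0$, as in the proof of Theorem 1.

For the lower bound, we place one atom slightly above the sparse detection boundary (see Donoho and Jin, 2004) and hide it behind a second atom.

**Step 1. Construction.** Let $\theta=\tau/\kappa$. Then $\theta<1$, since $\theta=1$ would force $\epsilon(s+e_1)=\epsilon(s-e_1)$ for all $s$, contrary to Assumption 1. Choose $b\in(0,\rho/3]$ so small that

$$b<1-\theta,\qquad\theta^2+b^2/\tau^2<1-b^2.\tag{S.16}$$

Put $x_1=\sqrt{1-b^2}$, $\delta=b^2/12$, $a=\delta/(1+\delta)$ and $n=(1-a)\log m$. Use (S.4) with $t^*=(r,br)$.

Let $G_0$ have mass $e^{-nx_1^2}$ at $x_1$ and its remaining mass at zero. Obtain $G_1$ by moving mass $p=e^{-n(8/9-\delta)}$ from zero to $2/3$.

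In the construction of Section S.1.3, give the $k$ signal centers the values $t^*-(\omega,\omega)$. Give the other centers the values $(rx,0)$ with independent $x\sim G_j$, and put $\mu=0$ outside the cells. Under both $P_0$ and $P_1$, the field lies in $\mathcal M_m^+$ with probability tending to one.

**Step 2. Indistinguishability.** The density $f_0=G_0*\phi_n$ is at least $\frac12\max\{\phi_n(v),e^{-nx_1^2}\phi_n(v-x_1)\}$. Bound $\phi_n^2(v-2/3)/f_0(v)$ using the first term for $v\le x_1$ and the second for $v\ge x_1$. On each half-line the resulting exponent is a concave quadratic that is largest at $x_1$. By (S.14),

$$\chi^2(G_1*\phi_n,f_0)\le p^2e^{n\{x_1^2-2(x_1-2/3)^2\}+o(n)}\le e^{-n(1+2\delta)+o(n)}=o(1/m).$$

Hence (S.5) holds, by the same argument as before.

**Step 3. Rejection counts.** Under $P_0$, the locations with $\xi=0$ contribute at most $m^ae^{o(n)}$ to $V^{\rm or}(t^\circ)$. So do, in expectation, the locations within distance $2d$ of a center with $x=x_1$, because $e^{-nx_1^2}\bar\Phi(t_2^\circ)=e^{-n+o(n)}$. The locations near signal centers contribute $o(k)$. Therefore, at every level, the oracle makes at least $k/2$ rejections with $P_0$-probability tending to one.

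Since $b\le\rho/3$, we have $L(t^*,2r/3)=e^{-n/9+o(n)}$. Hence $R(t^*)\ge m^ae^{\delta n-o(n)}$ with $P_1$-probability tending to one.

**Step 4. True rejections.** No two neighbors of a center are neighbors of each other. A neighbor of a center with $x\in\{2/3,x_1\}$ therefore has $\xi=0$ and mean $\theta rx$. Because $P(Z_1\ge t_1\mid Z_2\ge u)$ increases with $u$, its rejection probability is at most $L(t,0)\bar\Phi(t_2-\theta rx)/\bar\Phi(t_2)$. The ratio of tails increases with $t_2$. We use this bound for $t_2\le r$, and the bound $\bar\Phi(r-\theta rx)$ for $t_2>r$. For every $t$, the rejection probability is thus at most

$$\{L(t,0)+e^{-n}\}\exp[n\{1-(1-\theta x)^2\}+o(n)].$$

There are $O_P(me^{-n(1-b^2)})$ such neighbors with $x=x_1$, and $O_P(mp)$ with $x=2/3$. By (S.16), $(1-\theta x_1)^2>b^2$ and $(1-2\theta/3)^2>1/9+\delta$. Given the field, the expected number of these neighbors that are rejected is therefore $o_P(1)\{mL(t,0)+m^a\}$. On $\mathcal M_m^+$ we have $EV(t)\ge mL(t,0)/2$ for large $m$. By Lemma S.1, the number rejected is $o_P(1)\{R(t)+m^a\}$, uniformly in $t$.

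The remaining non-nulls are the $k$ signal centers and their $\kappa k$ neighbors. Put $t'=(br/\tau,\theta r)$. A cutoff $t\not\le t^*$ rejects only $o_P(k)$ signal centers, and a cutoff $t\not\le t'$ rejects only $o_P(k)$ of their neighbors. By (S.1), (S.16) and Lemma S.1, $R(t')\ge m^ae^{nb^2-o(n)}\ge k'$ with probability tending to one.

**Step 5. Contradiction.** Suppose an auxiliary calibration is adequate at exponent $a$. By Step 4, $\widehat R\ge k'$ forces $\mathrm{FDP}=1-o_P(1)$. So (2.1) gives $P_j(\widehat R\ge k')\to0$ for $j=0,1$. Step 3 then gives $P_1(\mathcal E)\to0$, and (S.5) gives $P_0(\mathcal E)\to0$.

Under $P_0$, Step 3 and (2.2) give $\widehat R\ge k/2$ with probability tending to one. With probability tending to one we also have $\hat t\not\le t^*$ and $\hat t\not\le t'$, since either inequality would force $\widehat R\ge k'$. By Step 4, the number of true rejections is then $o_P(\widehat R)$. This contradicts (2.1). ∎
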